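# When Snapshots Meet Model Rollouts: The Distribution-Free Sample Complexity of Trajectory Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference seeks the drift of a diffusion $dX_t=\nabla\psi^*(t,X_t)\,dt+\sigma\,dW_t$ when each particle, or cell, can be observed only once. Lavenant, Zhang, Kim and Schiebinger proved consistency. They left open the rate, the best use of a sampling budget, and a guarantee under cell division. We study these questions for general classes of potentials, with no assumption on where the population lies. For $M$ candidate potentials with temporal smoothness $\alpha$, and $N$ cells collected at $m+1$ times, the minimax squared error of the drift is
$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log M}{N}}+m^{-2\alpha}\Big\}\Big).$$
The constants do not depend on the dimension, the initial law or the noise level $\sigma\in[0,1]$. The square root is unavoidable even for learning the sign of one fixed neuron, whereas complete trajectories give the rate $(\log M)/N$. A single-loop algorithm attains the bound and tolerates misspecification. For $\alpha\le1$, the same rate holds when cells divide and die at a known net rate. The method adapts a likelihood decomposition from offline inverse reinforcement learning.

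## 1 Introduction

Single-cell sequencing measures the state of a cell by destroying it. A developmental process is therefore seen only through independent samples of its time marginals, and trajectory inference tries to recover the dynamics from these snapshots [2, 3]. Two features of the data make this difficult: 1) the state space has very high dimension, and 2) the population covers it unevenly, with dense cell types joined by rare transitions.

Lavenant et al. [2] showed that gradient diffusions can be recovered consistently. They asked for a rate of convergence and for the right number of time points under a fixed budget of cells. Later work gives rates for smoothed marginals [5], discretization bounds for exactly known marginals [6], and dimension-dependent minimax rates for velocity fields [8]. These results do not determine whether snapshots support the guarantee familiar from supervised learning, in which the complexity of the model class controls the error for every data distribution and in every dimension. Appendix A discusses earlier work in more detail.

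**Our contributions.** We view the cells as an expert whose actions are hidden, and borrow the central idea of Zeng, Li, Garcia and Hong [1]. The likelihood of a soft-optimal policy depends on the expert only through its occupancy measure, and errors of a world model need to be controlled only under that measure. In our problem even the occupancy measure is missing between snapshots. We fill the gaps with rollouts of the current model, and show that the resulting error is absorbed by the risk being minimized. The results are as follows.

- We determine the distribution-free minimax rate in $N$, $m$ and $M$, up to constants (Theorems 1 and 2). Error $\varepsilon$ requires $\Theta(\varepsilon^{-2}\log M)$ cells and $\Theta(\varepsilon^{-1/(2\alpha)})$ time points.
- We exhibit two fixed, analytic, time-independent potentials on the line for which no method beats $N^{-1/2}$, even with adaptively chosen times (Theorem 2).
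- We give a single-loop algorithm that attains the optimal rate and allows the true drift to be non-gradient and history-dependent (Theorem 3). A variant handles known proliferation using relative abundances alone (Theorem 4).

## 2 Preliminaries and problem formulation

**Snapshots.** Let $W$ be a Brownian motion in $\mathbb R^d$ for a filtration $(\mathcal F_t)$. The population follows
$$dX_t=b_t\,dt+\sigma\,dW_t,\qquad t\in[0,1],$$
where $\sigma\in[0,1]$ is known and $b$ is progressively measurable with $\mathbb E\int_0^1|b_t|^2dt<\infty$. Write $\rho_t$ for the law of $X_t$. The initial law $\rho_0$ is unknown and arbitrary. A *cell at time $t$* is an independent draw from $\rho_t$. The learner receives at most $N$ cells at times $t_0<\dots<t_m$.

**Maximum likelihood inverse reinforcement learning.** In [1], the log-likelihood of a soft-optimal policy is split into a surrogate and a model error. The surrogate is the expert's expected reward minus the initial soft value. The model error is an average over the expert's occupancy measure. The surrogate's gradient compares expert samples with model rollouts, and for linear rewards its stationary points are optimal. We develop a counterpart of each step.

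**Problem formulation.** The learner has a class $\Psi$ of potentials. The problem is *realizable* if $b_t=\nabla\psi^*(t,X_t)$ for some $\psi^*\in\Psi$. The risk of a potential is
$$R(\psi)=\mathbb E\int_0^1|b_t-\nabla\psi(t,X_t)|^2dt,$$
and the risk of a general drift field is defined in the same way. A *rollout of $\psi$* is a solution of $dY_t=\nabla\psi(t,Y_t)dt+\sigma dW_t$. Its space-time generator is
$$\mathcal L^\psi f=\partial_tf+\nabla\psi\cdot\nabla f+\tfrac{\sigma^2}{2}\Delta f.$$

The risk measures how well the future of a cell is predicted from its initial state. In the realizable case with $\sigma>0$, the KL divergence from the true path law to that of a rollout started at $X_0$ is $R(\psi)/(2\sigma^2)$. For any $\sigma$, if $\nabla\psi$ is $B$-Lipschitz in space, Grönwall's inequality gives a coupling with $\mathbb E\sup_t|X_t-Y_t|^2\le e^{2B}R(\psi)$.

## 3 The imputed score and statistical guarantee

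We impose two conditions on the class and none on the population.

**Assumption 1 (Bounded potentials).** Every $\psi\in\Psi$ is $C^{1,2}$ on $[0,1]\times\mathbb R^d$, and
$$|\psi|,\quad|\partial_t\psi|,\quad|\nabla\psi|,\quad\|\nabla^2\psi\|_{\rm op},\quad\sigma^2|\Delta\psi|\ \le B.$$

**Assumption 2 (Smoothness along rollouts).** For all $\psi,f\in\Psi$ and all $(t,x)$, there is an $\mathbb R^d$-valued polynomial $\pi$ of degree less than $\alpha$ such that the rollout of $\psi$ from $Y_t=x$ satisfies
$$\big|\mathbb E\nabla f(t+h,Y_{t+h})-\pi(h)\big|\le Hh^\alpha\qquad(0\le h\le1-t).$$

Call such a class *admissible*. We always take $\alpha\ge1/2$, because Assumption 1 already implies Assumption 2 with $\alpha=1/2$ (Lemma 3). The constants $c,C>0$ depend only on $(\alpha,B,H)$ unless stated otherwise.

Consider
$$L(\psi)=\mathbb E\int_0^1\Big(\nabla\psi\cdot dX_t-\tfrac12|\nabla\psi|^2dt\Big)=\tfrac12\mathbb E\int_0^1|b_t|^2dt-\tfrac12R(\psi).$$
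For $\sigma>0$, this is $\sigma^2$ times the expected log-likelihood of the unobserved paths relative to Brownian motion. The potential $\psi$ solves the soft Bellman equation for the running reward
$$r_\psi=-\partial_t\psi-\tfrac{\sigma^2}2\Delta\psi-\tfrac12|\nabla\psi|^2.$$
Itô's formula then gives the analogue of the surrogate in [1]:
$$L(\psi)=\mathbb E\psi(1,X_1)+\int_0^1\mathbb E\,r_\psi(t,X_t)\,dt-\mathbb E\psi(0,X_0).\tag{1}$$
This identity is classical [10], and it underlies [2, 9]. Its derivative in a direction $f$ is
$$\mathbb Ef(1,X_1)-\mathbb Ef(0,X_0)-\int_0^1\mathbb E\,\mathcal L^\psi f(t,X_t)\,dt.\tag{2}$$

Expression (2) involves every time, so we impute the missing ones. Let $I_j=[t_j,t_{j+1})$ and $\delta_j=t_{j+1}-t_j$. Let $Y^j$ be a rollout of $\psi$ started from $X_{t_j}$ at time $t_j$. Given weights $w_0,\dots,w_{m-1}\in[0,1]$, with $w_{-1}=w_m=0$, define the *imputed score*
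$$\Gamma(\psi;f)=\sum_{j=0}^m(w_{j-1}-w_j)\,\mathbb Ef(t_j,X_{t_j})-\sum_{j=0}^{m-1}w_j\int_{I_j}\mathbb E\,\mathcal L^\psi f(t,Y^j_t)\,dt.\tag{3}$$
With unit weights, this is (2) with rollouts in place of the missing cells.

**Lemma 1.** *If $\psi$ and $f$ satisfy Assumption 1 for some constant, then*
$$\Gamma(\psi;f)=\sum_{j=0}^{m-1}w_j\,\mathbb E\big[f(t_{j+1},X_{t_{j+1}})-f(t_{j+1},Y^j_{t_{j+1}})\big].\tag{4}$$
*In the realizable case, $\Gamma(\psi^*;f)=0$ for every such $f$.*

Thus the truth is an exact stationary point, however coarse the grid. We use two designs, and assume that $N$ is large enough for every time to receive a cell.

- **Graded design.** Set $t_j=1-(1-j/m)^{2\alpha}$ and $w_j=1$. With $n=\lfloor N/(3m+3)\rfloor$, take $n$ cells at each interior time and $(m+1)n$ cells at each endpoint.
- **Uniform design.** Set $t_j=j/m$ and $w_j=t_j(1-t_j)^{2\alpha}$. Take $\lfloor N/(m+1)\rfloor$ cells at every time.

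Let $w(t)=w_j$ on $I_j$, and let $R_w$ be the risk with $dt$ replaced by $w(t)dt$. For the graded design, $R_w=R$. For the uniform design and large $m$, $R_w$ controls the error on every fixed closed subinterval of $(0,1)$.

The next lemma is the main step. It shows that every approximately stationary point has small risk.

**Lemma 2.** *Let $\Psi$ be admissible. For either design, every $\psi^\circ\in\Psi$ and every $\psi\in\operatorname{conv}\Psi$,*
$$R_w(\psi)\le8\,\Gamma(\psi;\psi^\circ-\psi)+C\big(R(\psi^\circ)+m^{-2\alpha}\big).$$

The proof, in Appendix D, never uses a density. It bounds the variation of the drift error between two snapshots by a small multiple of the error that the same cell will meet shortly afterwards.

To estimate (3), give each cell at $t_j$, $j<m$, an independent uniform time $s\in I_j$ and an independent rollout of $\psi$. Replace the integral by $\delta_j\mathcal L^\psi f(s,Y_s)$, and replace expectations by averages over cells. Call the result $\widehat\Gamma$, and choose the most nearly stationary candidate:
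$$\hat\psi\in\arg\min_{\psi\in\Psi}\ \max_{\psi'\in\Psi}\ \widehat\Gamma(\psi;\psi'-\psi).$$

**Theorem 1 (Statistical guarantee).** *Suppose that $\Psi$ is admissible, $|\Psi|\le M$ with $M\ge2$, and the problem is realizable. For either design and any $p\in(0,1)$, with probability at least $1-p$,*
$$R_w(\hat\psi)\le C\Big(\sqrt{\frac{\log(M/p)}N}+m^{-2\alpha}\Big).$$

Both terms are necessary. Let $\operatorname{gd}(x)=\arctan(\sinh x)$, a bounded analytic sigmoid with derivative $\operatorname{sech}x$.

**Theorem 2 (Lower bounds).** *Fix $d\ge1$ and $\sigma\in[0,1]$. For each class below, every drift estimator has at least the stated expected risk on some realizable instance.*

*(a) For the fixed class $\{\operatorname{gd}(x_1),-\operatorname{gd}(x_1)\}$, the risk is at least $cN^{-1/2}$, with $c$ absolute.*

*(b) For all $N\geq 1$ and $M\ge2$, some admissible class of at most $M$ potentials forces risk $c\min\{1,\sqrt{(\log M)/N}\}$.*

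*(c) For any $m+1$ prescribed times, some admissible class of two potentials forces risk $cm^{-2\alpha}$, even if the marginals at those times are known exactly.*

*Parts (a) and (b) allow the time of each cell to be chosen adaptively. For the uniform design with $m\ge2$, parts (b) and (c) also hold for $R_w$.*

For $N\ge3(m+1)$, the two theorems give
$$\inf_{t_0,\dots,t_m}\ \sup_{\substack{\Psi\text{ admissible}\\|\Psi|\le M}}\ \inf_{\substack{\text{allocation,}\\\text{estimator}}}\ \sup_{\psi^*\in\Psi,\ \rho_0}\mathbb ER\ \asymp\ \min\Big\{1,\sqrt{\frac{\log M}N}+m^{-2\alpha}\Big\}.\tag{5}$$

We make three remarks.

First, (5) answers the design question for this model. With $N\ge\log M$ cells, order $(N/\log M)^{1/(4\alpha)}$ time points are necessary and sufficient for the best rate. One cell per time point, as suggested in [2], is rate-optimal for the weighted risk, but far fewer times suffice.

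Second, $N$ complete trajectories allow risk $O((\log M)/N)$ (Appendix E). Destructive measurement therefore changes the cost of accuracy $\varepsilon$ from $1/\varepsilon$ to $1/\varepsilon^2$.

Third, part (a) comes from a bottleneck. The infinite measure $e^{\sigma^2t/2}\cosh x\,dx$ solves the Fokker–Planck equation for both drifts $\pm\operatorname{sech}x$. Truncating it produces two clusters joined by a bridge of mass about $\mu$. Reversing the flow on the bridge costs risk of order $\mu$, but changes each snapshot by only $O(\mu^2)$ in KL divergence.

## 4 Algorithm design

The estimator above compares all pairs of candidates. As in [1], a single loop is enough. Write $\Psi=\{f_1,\dots,f_M\}$ and maintain a probability vector $\theta_k$, with model $\psi_k=\sum_i\theta_{k,i}f_i$.

**Imputation step.** Draw a time, take a cell from the preceding snapshot, and move it to that time with the current model.

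**Potential update step.** Use the imputed cell in the likelihood gradient (2), and take an exponentiated gradient step.

> **Algorithm 1: Likelihood ascent with imputed snapshots**
>
> Use the graded times. Set $K=\lfloor N/3\rfloor$, $G_0=4B+B^2$ and $\eta=G_0^{-1}\sqrt{2(\log M)/K}$. Let $\theta_1$ be uniform.
>
> For $k=1,\dots,K$:
> 1. Draw $s$ uniformly from $[0,1)$, and let $j$ satisfy $s\in I_j$.
> 2. Take fresh cells $X^{\rm start}$ at time $0$, $X^{\rm end}$ at time $1$, and $Y_{t_j}$ at time $t_j$.
> 3. Roll out $\psi_k$ from $Y_{t_j}$ until time $s$.
> 4. Set $G_{k,i}=f_i(1,X^{\rm end})-f_i(0,X^{\rm start})-\mathcal L^{\psi_k}f_i(s,Y_s)$.
> 5. Set $\theta_{k+1,i}\propto\theta_{k,i}\exp(\eta G_{k,i})$.
>
> Return $\bar\psi=K^{-1}\sum_k\psi_k$.

All the times $s$ can be drawn in advance, so the experiment is not adaptive.

## 5 Convergence analysis

The rollouts depend on the iterate, so the mean update need not be the gradient of a concave function. Lemma 2 takes the place of concavity.

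**Theorem 3 (Convergence).** *Let $\Psi$ be admissible with $|\Psi|=M\ge2$, and let $N\ge3$. For any drift $b$ as in Section 2,*
$$\mathbb ER(\bar\psi)\le C\Big(\min_{\psi^\circ\in\Psi}R(\psi^\circ)+\sqrt{\frac{\log M}N}+m^{-2\alpha}\Big).$$
*If $\operatorname{conv}\Psi$ is admissible, the minimum may be taken over $\operatorname{conv}\Psi$. The bound also holds for an Euler implementation using $O(MdN^2)$ evaluations of the potentials and their derivatives.*

The approximation term lets us treat infinite classes.

**Corollary 1.** *The following bounds hold in the realizable case.*

*(a) Let $\varsigma$ be a bounded activation with bounded derivatives of all orders. Let $\psi^*$ be a convex combination of any number of neurons $\pm\varsigma(u\cdot x+u_0t+u_1)$ with $|u|,|u_0|,|u_1|\le1$. If $\mathbb E|X_0|^2\le d$, then for every $\alpha\ge1/2$ one can achieve*
$$\mathbb ER\le C_{\alpha,\varsigma}\Big(\sqrt{d\log(dN)/N}+m^{-2\alpha}\Big).$$

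*(b) On the flat torus, suppose only that the derivatives of $\psi^*$ in $(t,x)$ of order at most two are bounded by one. For every initial law, one can achieve $\mathbb ER\le C_d(N^{-2/(d+5)}+m^{-1})$.*

For $\varsigma=\operatorname{gd}$, part (a) needs only $m=N^\epsilon$ time points, for any fixed $\epsilon>0$, and the same is true for $\tanh$.

Finally, suppose that cells divide and die at a known net rate $J(t,x)$. Snapshots are now drawn from the normalized population
$$\rho_t(A)=\frac{\mathbb E\big[e^{\int_0^tJ(s,X_s)ds}\mathbf 1_A(X_t)\big]}{\mathbb E\big[e^{\int_0^tJ(s,X_s)ds}\big]}.\tag{6}$$
As in [2], the target is the motion of a single cell, so $R$ is unchanged. In each iteration, take a fourth cell $X^+$ at $t_{j+1}$ and replace Step 4 by
$$G_{k,i}=f_i(1,X^{\rm end})-f_i(0,X^{\rm start})-\Omega_s\Big\{\mathcal L^{\psi_k}f_i(s,Y_s)+J(s,Y_s)\big[f_i(s,Y_s)-f_i(t_{j+1},X^+)\big]\Big\},\tag{7}$$
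where $\Omega_s=\exp\int_{t_j}^sJ(t,Y_t)dt$. Use $K=\lfloor N/4\rfloor$ and $G_0=e^B(4B+3B^2)$.

**Theorem 4 (Proliferation).** *Suppose that the problem is realizable, $\Psi$ is admissible with $|\Psi|=M\ge2$ and $\alpha\in[1/2,1]$, and $N\ge4$. If $J$ is continuous, bounded by $B$ and $B$-Lipschitz in space, then*
$$\mathbb ER(\bar\psi)\le C\Big(\sqrt{\frac{\log M}N}+m^{-2\alpha}\Big).$$

This rate is optimal, since Theorem 2 covers $J=0$. Neither population counts nor lineage information are used.

## 6 Conclusion

We have determined the distribution-free sample complexity of trajectory inference with a general class of potentials. The argument writes the path likelihood through marginals, imputes the missing marginals with the current model, and measures the imputation error along the true paths. The optimal number of time points under proliferation remains open for $\alpha>1$.

# Appendix

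## Limitations

The noise level and growth rate must be known, and the constants may be exponential in $B$. We estimate the dynamics given the initial state, not the initial law. The rate (5) is a worst case over classes, with the times fixed before the class. Particular classes may allow faster rates. For the uniform design we control only the weighted risk. The running time is linear in $M$, so the covering arguments in Corollary 1 give statistical guarantees only. We prove no rate for the particular estimator of [2].

## A Related work

**Theory of trajectory inference.** Consistency of entropy minimization is proved in [2], and [4] gives a particle algorithm for it. The rates in [5] concern Gaussian-smoothed marginals. In [6], the multi-marginal Schrödinger bridge is shown to have KL error $O(1/m)$ on the torus, given exact marginals and a $C^{2,4}$ potential. Its stability is studied in [7]. The closest minimax work is [8], whose snapshot rates for velocity fields depend on the dimension. Identifiability is studied in [14, 15], and [15] also treats finite-sample recovery. Lineage trees are used to handle proliferation in [16].

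**Likelihood methods and rollouts.** Up to sign, (1) is the entropic action matching objective of [9]. Simulating a model between snapshots appears in [11], and iterative refinement of a reference process in [12]. Restarting rollouts from expert states is used in [13]. The plan of our analysis comes from [1]. What we add is Lemma 2, which gives the optimal dependence on the grid at every smoothness order without a coverage assumption, and the matching lower bounds.

**Bottlenecks.** Poor isoperimetry is known to make score matching less efficient than maximum likelihood [17]. Theorem 2(a) identifies a related obstruction that applies to every estimator based on snapshots.

## B Auxiliary lemmas

**Lemma 3.** *(a) Assumption 1 implies Assumption 2 with $\alpha=1/2$ and $H=3B+B^2$.*

*(b) If $\psi,f$ are smooth with bounded derivatives and $k\ge1$, the rollout of $\psi$ from $(t,x)$ satisfies*
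$$\Big|\mathbb E\nabla f(t+h,Y_{t+h})-\sum_{i<k}\frac{h^i}{i!}(\mathcal L^\psi)^i\nabla f(t,x)\Big|\le h^k\sup|(\mathcal L^\psi)^k\nabla f|.$$

*Proof.* A central difference along a line gives Landau's inequality
$$\sup|\nabla F|\le\big(2\sup|F|\cdot\sup\|\nabla^2F\|_{\rm op}\big)^{1/2}.\tag{8}$$
Apply it to $F(x)=\mathbb Ef(t+h,x+\sigma W_h)-f(t,x)$. Itô's formula gives $|F|\le3Bh/2$, and $\|\nabla^2F\|_{\rm op}\le2B$. Hence $|\nabla F|\le3B\sqrt h$. The drift displaces the rollout by at most $Bh$, which changes $\nabla f$ by at most $B^2h$. This proves (a). Part (b) is Dynkin's formula applied $k$ times. ∎

For the next lemma and Appendix D, fix $\psi^\circ\in\Psi$ and $\psi\in\operatorname{conv}\Psi$, and write
$$\phi=\psi^\circ-\psi,\qquad g_t=\nabla\phi(t,X_t),\qquad\xi_t=b_t-\nabla\psi^\circ(t,X_t),\qquad\Xi=R(\psi^\circ),$$
$$\nu(t)=\mathbb E|g_t|^2,\qquad\bar\nu(t,T)=\frac1T\int_t^{t+T}\nu(s)\,ds.$$

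**Lemma 4 (Control from the future).** *For $0\le h\le T\le1-t$ with $T>0$,*
$$\nu(t)\le C\big[\bar\nu(t,T)+T^{2\alpha}+\Xi\big],\tag{9}$$
$$\mathbb E\big|\mathbb E[g_{t+h}\mid\mathcal F_t]-g_t\big|^2\le C\big[(h/T)^2\bar\nu(t,T)+T^{2\alpha}+\Xi\big].\tag{10}$$

*Proof.* For polynomials $\pi$ of degree less than $\alpha$, equivalence of norms and rescaling give
$$|\pi(0)|^2\le\frac{C}T\int_0^T|\pi|^2,\qquad|\pi(h)-\pi(0)|^2\le\Big(\frac hT\Big)^2\frac{C}T\int_0^T|\pi|^2.$$
These inequalities hold coordinate by coordinate, so their constant does not depend on $d$.

Let $\Phi_s(x)$ be the expectation of $\nabla\phi(t+s,Y^\circ_{t+s})$ for the rollout $Y^\circ$ of $\psi^\circ$ from $(t,x)$. Assumption 2 extends to convex combinations in $f$. Therefore $\Phi_s(x)$ is within $2Hs^\alpha$ of such a polynomial, and for every $x$,
$$|\Phi_0|^2\le C\Big[\frac1T\int_0^T|\Phi_s|^2ds+T^{2\alpha}\Big],\qquad|\Phi_h-\Phi_0|^2\le C\Big[\frac{h^2}{T^3}\int_0^T|\Phi_s|^2ds+T^{2\alpha}\Big].\tag{11}$$

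Start $Y^\circ$ from $X_t$ and drive it by the same Brownian motion as $X$. Grönwall's inequality gives $|X_{t+s}-Y^\circ_{t+s}|\le e^B\int_0^1|\xi_u|du$. Since $\nabla\phi$ is $2B$-Lipschitz,
$$\mathbb E\big|\Phi_s(X_t)-\mathbb E[g_{t+s}\mid\mathcal F_t]\big|^2\le C\Xi.$$
Jensen's inequality now gives $\mathbb E|\Phi_s(X_t)|^2\le2\nu(t+s)+C\Xi$. Also $\Phi_0(X_t)=g_t$. Evaluate (11) at $X_t$ and take expectations. ∎

**Lemma 5 (Comparison).** *Let $d=1$, and let $b(t,x)$ be smooth and bounded with bounded derivatives. Let $q_t$ be smooth positive probability densities such that $q,\partial_tq,q',q''$ are dominated by one integrable function of $x$. Suppose that*
$$\big|\partial_tq-\tfrac{\sigma^2}2q''+(bq)'\big|\le\epsilon q.$$
*Then the marginals $p_t$ of the diffusion with drift $b$ and initial density $q_0$ satisfy $e^{-\epsilon}q_t\le p_t\le e^\epsilon q_t$.*

*Proof.* Take a smooth compactly supported $F\ge0$, and set $u_s(x)=\mathbb E[F(X_t)\mid X_s=x]\ge0$. The backward equation and integration by parts give
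$$\Big|\frac d{ds}\int u_sq_s\Big|=\Big|\int u_s\big(\partial_sq-\tfrac{\sigma^2}2q''+(bq)'\big)\Big|\le\epsilon\int u_sq_s.$$
The integral $\int u_sq_s$ equals $\int F\,dp_t$ at $s=0$ and $\int Fq_t$ at $s=t$. Apply Grönwall's inequality in both directions. ∎

## C Proof of Lemma 1

Since $Y^j_{t_j}=X_{t_j}$, Itô's formula gives
$$\int_{I_j}\mathbb E\,\mathcal L^\psi f(t,Y^j_t)\,dt=\mathbb Ef(t_{j+1},Y^j_{t_{j+1}})-\mathbb Ef(t_j,X_{t_j}).$$
Substituting in (3) proves (4). If $\psi=\psi^*$, then $Y^j_{t_{j+1}}$ and $X_{t_{j+1}}$ have the same law, so every term in (4) vanishes. ∎

## D Proof of Lemma 2

Let $D=\int_0^1w\nu$ and $\delta=2\alpha/m$. In both designs, $\delta_j\le\delta$. Write (4) as $\Gamma(\psi;\phi)=\sum_jw_j\Gamma_j$. We will show that
$$\Gamma(\psi;\phi)\ge\tfrac14D-C(\Xi+m^{-2\alpha}).\tag{12}$$
This suffices because $R_w(\psi)\le2D+2\Xi$.

**Step 1: one interval.** Put
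$$v_t=b_t-\nabla\psi(t,X_t)=g_t+\xi_t,\qquad A_j=\int_{I_j}|v_t|dt.$$
Drive $Y^j$ by the same Brownian motion as $X$, and let $Z=X-Y^j$. Then $Z_{t_j}=0$ and $|\dot Z_t-v_t|\le B|Z_t|$. Consequently
$$\sup_{I_j}|Z_t|\le e^BA_j,\qquad\Big|Z_{t_{j+1}}-\int_{I_j}v_tdt\Big|\le Be^B\delta_jA_j.\tag{13}$$
Taylor expansion of $\phi(t_{j+1},\cdot)$ around $X_{t_{j+1}}$ gives
$$\Gamma_j\ge\int_{I_j}\mathbb E[v_t\cdot g_{t_{j+1}}]\,dt-C\delta_j\mathbb E\big[|g_{t_{j+1}}|A_j\big]-C\,\mathbb EA_j^2.\tag{14}$$

For $t\in I_j$, define $\zeta_t=\mathbb E[g_{t_{j+1}}\mid\mathcal F_t]-g_t$. Since $v_t$ is $\mathcal F_t$-measurable,
$$\mathbb E[v_t\cdot g_{t_{j+1}}]=\mathbb E[(g_t+\xi_t)\cdot(g_t+\zeta_t)]\ge\tfrac12\nu(t)-\tfrac32\mathbb E|\xi_t|^2-\tfrac32\mathbb E|\zeta_t|^2.$$
Moreover, $2\delta_j|g_{t_{j+1}}|A_j\le\delta_j^2|g_{t_{j+1}}|^2+A_j^2$ and $A_j^2\le2\delta\int_{I_j}(|g_t|^2+|\xi_t|^2)dt$. Thus
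$$\Gamma_j\ge\int_{I_j}\Big[(\tfrac12-C\delta)\nu(t)-\tfrac32\mathbb E|\zeta_t|^2-C\delta\,\nu(t_{j+1})-C\,\mathbb E|\xi_t|^2\Big]dt.\tag{15}$$

**Step 2: intervals with room ahead.** Fix $\Lambda\ge2$, to be chosen below, and set
$$T(t)=\min\{\Lambda\delta,(1-t)/2\},\qquad\bar\nu(t)=\bar\nu(t,T(t)),\qquad\mathcal E=(\Lambda\delta)^{2\alpha}+\Xi.$$
Call $I_j$ *regular* if $2\Lambda\delta_j\le1-t_{j+1}$. For $t$ in a regular interval, $T(t)\ge\Lambda\delta_j$. Inequality (10) gives
$$\mathbb E|\zeta_t|^2\le C[\Lambda^{-2}\bar\nu(t)+\mathcal E].$$
The window $[t_{j+1},t+T(t)]$ has length at least $T(t)/2$. Applying (9) on this window gives $\nu(t_{j+1})\le C[\bar\nu(t)+\mathcal E]$. Hence, with $C_1$ independent of $\Lambda$, every regular interval satisfies
$$\Gamma_j\ge\int_{I_j}\Big[(\tfrac12-C_1\delta)\nu(t)-C_1(\Lambda^{-2}+\delta)\bar\nu(t)-C_1\mathbb E|\xi_t|^2-C_1\mathcal E\Big]dt.\tag{16}$$

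**Step 3: overlap of the windows.** Let $t$ lie in a regular interval $I_j$, and let $s\in[t,t+T(t)]$. Then $1-s\ge(1-t)/2$, so $T(s)\le T(t)\le2T(s)$.

We also have $w(t)\le16^\alpha w(s)$. This is immediate for the graded design. For the uniform design, if $s\in I_{j'}$, it follows from $t_{j'}\ge t_j$ and
$$1-t_{j'}\ge(1-t_{j+1})/2\ge(1-t_j)/4.$$
By Fubini's theorem,
$$\int_{\rm regular}w(t)\bar\nu(t)\,dt\le16^\alpha\int_0^1w(s)\nu(s)\int_{s-2T(s)}^s\frac{dt}{T(s)}\,ds=2\cdot16^\alpha D.\tag{17}$$

**Step 4: the remaining intervals.** Put $i=m-j$. The ratio $\delta_j/(1-t_{j+1})$ is $(i/(i-1))^{2\alpha}-1$ for the graded design and $1/(i-1)$ for the uniform design. Therefore only the last $i_0=i_0(\alpha,\Lambda)$ intervals can be irregular.

In the graded design, their total length is at most $(i_0/m)^{2\alpha}$. In the uniform design, each of their weights is at most $(i_0/m)^{2\alpha}$. In either case,
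$$\sum_{\rm irregular}w_j\delta_j\le(i_0/m)^{2\alpha}.$$
On every interval, $\nu\le4B^2$, and (13) gives
$$|\Gamma_j|\le C\,\mathbb EA_j\le C\int_{I_j}(1+\mathbb E|\xi_t|^2)\,dt.$$
The irregular intervals therefore contribute at most $C_\Lambda(m^{-2\alpha}+\Xi)$, in absolute value, to both $\Gamma$ and $D$.

**Step 5: summation.** Combining (16), (17) and Step 4,
$$\Gamma(\psi;\phi)\ge\Big[\tfrac12-C_1\delta-2\cdot16^\alpha C_1(\Lambda^{-2}+\delta)\Big]D-C_\Lambda(\Xi+m^{-2\alpha}).$$
Choose $\Lambda$ so that $2\cdot16^\alpha C_1\Lambda^{-2}\le1/8$. The bracket is then at least $1/4$ for all $m\ge m_0(\alpha,B,H)$. For $m<m_0$, we have $|\Gamma|\le4Bm_0$ and $D\le4B^2$, so (12) holds after enlarging $C$. ∎

## E Proof of Theorem 1

Fix $\psi,\psi'\in\Psi$, and let $n_j$ be the number of cells at $t_j$. The unbiased estimate $\widehat\Gamma(\psi;\psi'-\psi)$ is a sum of independent terms, one for each cell. A term from time $t_j$ is bounded by $C(|w_{j-1}-w_j|+1/m)/n_j$.

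In the uniform design, $|w_{j-1}-w_j|\le C/m$ for every $j$. In the graded design, this difference vanishes except at the endpoints, where $n_j\ge N/6$. In both designs, $n_j\ge cN/m$. Hence
$$\sum_j\frac{(|w_{j-1}-w_j|+1/m)^2}{n_j}\le\frac CN.$$
By Hoeffding's inequality and a union bound, with probability at least $1-p$, all $M^2$ estimates have error at most $\epsilon=C\sqrt{\log(M/p)/N}$. On this event, Lemma 1 gives
$$\Gamma(\hat\psi;\psi^*-\hat\psi)\le\max_{\psi'}\widehat\Gamma(\hat\psi;\psi'-\hat\psi)+\epsilon\le\max_{\psi'}\widehat\Gamma(\psi^*;\psi'-\psi^*)+\epsilon\le2\epsilon.$$
Apply Lemma 2 with $\psi^\circ=\psi^*$. Integrating the tail gives the expected risk in (5). ∎

**Remark (complete trajectories).** On one observed path, the negative of the integral defining $L$ has excess value $A/2-\sigma S$ at $\psi$ relative to $\psi^*$. Here
$$A=\int_0^1|\nabla(\psi-\psi^*)|^2dt\le4B^2,\qquad S=\int_0^1\nabla(\psi-\psi^*)\cdot dW.$$
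Cauchy–Schwarz and the exponential martingale give
$$\mathbb Ee^{-(A/2-\sigma S)/4}\le(\mathbb Ee^{-A/8})^{1/2}\le e^{-cR(\psi)}.$$
Thus $\psi$ matches or beats $\psi^*$ on $N$ paths with probability at most $e^{-cNR(\psi)}$. A union bound gives expected risk $O((\log M)/N)$ for maximum likelihood.

## F Proof of Theorem 2

It suffices to treat $d=1$. In higher dimensions, start the other coordinates at zero and give them no drift. They carry no information, and averaging the first component of an estimator over them cannot increase its risk.

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$.

### F.1 Proof of part (a)

For $\mu\in(0,1]$, define
$$z(x)=\mu\cosh x,\qquad\rho_0(x)=\kappa\frac{z(x)}{(1+z(x))^2}.$$
The normalizing constant $\kappa$ lies between two positive absolute constants. Indeed, $\int\min(z,1/z)\,dx\le6$, while $z\in[1,e]$ on the unit interval beginning at $\operatorname{arccosh}(1/\mu)$. Also,
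$$|(\log\rho_0)'|=\Big|\tanh x\cdot\frac{1-z}{1+z}\Big|\le1.$$
The heat flow $q_t(x)=\mathbb E\rho_0(x+\sigma W_t)$ therefore satisfies $|q_t'|\le q_t$ and $q_t\ge\rho_0/e$.

We claim that
$$|(q_t\operatorname{sech})'|=\operatorname{sech}x\,|q_t'-q_t\tanh x|\le C\mu q_t.\tag{18}$$
If $z(x)\ge1$, this follows from $\operatorname{sech}x\le\mu$ and $|q_t'|\le q_t$.

Suppose that $z(x)<1$. The heat flow of $\kappa z$ is $e^{\sigma^2t/2}\kappa z$, which is annihilated by $\partial_x-\tanh x$. The difference $\kappa z-\rho_0$ and its derivative are bounded everywhere by $4\kappa z^2$. Since $z(x+y)\le e^{|y|}z(x)$, it follows that
$$|q_t'-q_t\tanh x|\le Cz(x)^2.$$
Here $q_t(x)\ge cz(x)$, and $z(x)\operatorname{sech}x=\mu$. This proves (18).

Let $p_t^\pm$ be the marginals for the drifts $\pm a\operatorname{sech}x$, where $0<a\le1$, both started from $\rho_0$. Lemma 5 gives $e^{-C\mu}q_t\le p_t^\pm\le e^{C\mu}q_t$. Bounding KL by the chi-squared divergence, we obtain, for every $t$,
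$$\mathrm{KL}(p_t^+\|p_t^-)\le C\mu^2,\qquad p_t^\pm\ge c\mu\quad\text{on }[-1,1].\tag{19}$$

For any estimate $\hat b$, define
$$\ell_\pm=\int_0^1\int_{-1}^1|\hat b(t,x)\mp a\operatorname{sech}x|^2dx\,dt.$$
Then $\ell_++\ell_-\ge ca^2$. If the two laws of the data are within $1/2$ in total variation, integrating against their common part gives
$$\mathbb E_+\ell_++\mathbb E_-\ell_-\ge ca^2/2.\tag{20}$$

Take $a=1$ and $\mu=c_0N^{-1/2}$ with $c_0$ small. By the chain rule, the KL divergence between the data laws is at most $CN\mu^2$, also under adaptive sampling. Pinsker's inequality makes (20) applicable. By (19), the risk under each sign is at least $c\mu\ell_\pm$. ∎

### F.2 Proof of part (b)

Let $k=\lfloor\log_2M\rfloor$ and $\mu=c_0\min\{1,\sqrt{k/N}\}$. For a large separation $Q\ge1$, put $x_i=4Qi$ and
$$\psi_\epsilon(x)=a\sum_{i=1}^k\epsilon_i\operatorname{gd}(x-x_i)\,\chi\Big(\frac{x-x_i}Q\Big),\qquad\epsilon\in\{\pm1\}^k.$$
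The summands have disjoint supports. Their derivatives of each order are $O(a)$, uniformly in $Q$. By Lemma 3(b), the class is admissible for a sufficiently small $a=a(\alpha,B,H)$. Use the initial law $k^{-1}\sum_i\rho_0(\cdot-x_i)$.

Compare this with an ideal experiment in which a cell chooses $i$ uniformly, starts from $\rho_0(\cdot-x_i)$, and follows the drift $a\epsilon_i\operatorname{sech}(x-x_i)$. The real and ideal cells coincide until they leave $[x_i-Q,x_i+Q]$. They leave with probability at most some $\gamma_Q$ that tends to zero as $Q\to\infty$, uniformly in $\epsilon$.

By (19) and convexity of KL, flipping one sign changes the ideal data law by at most $CN\mu^2/k$ in KL divergence. The corresponding real laws are therefore within $Cc_0+2N\gamma_Q\le1/2$ in total variation, for small $c_0$ and large $Q$.

We may clip $\hat b$ to a fixed interval containing all the true drifts, since this reduces its risk. Let $\ell^i_\pm$ be $\ell_\pm$ centered at $x_i$. The coupling and (19) give
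$$R(\hat b)\ge\frac{c\mu}k\sum_{i=1}^k\ell^i_{\epsilon_i}-C\gamma_Q.$$
Average over uniform $\epsilon$ and apply (20) to each coordinate, as in Assouad's method. The average risk is at least $ca^2\mu-C\gamma_Q$. Taking $Q$ large proves (b).

For the uniform design with $m\ge2$, we have $\int_0^1w\ge c$. The same proof applies with $w(t)dt$ in the definition of $\ell_\pm$. ∎

### F.3 Proof of part (c)

Divide $[0,1]$ into intervals of length $\tau=1/(2m+2)$. At least half contain no snapshot time in their interior. Call these intervals *free*. Let $\beta(t)$ be the sum of rescaled copies of one fixed nonzero smooth bump, one supported inside each free interval.

Let $q_t$ be the density of $\mathcal N(0,1+\sigma^2t)$. For a small constant $a>0$, define
$$U=a\tau^{\alpha+3/2}\beta(t)\chi(x)\cos(x/\sqrt\tau),\qquad V=\partial_tU-\tfrac{\sigma^2}2\partial_x^2U,$$
$$p=q-\partial_x^2U,\qquad b=\frac{\partial_xV}p,\qquad\psi^1(t,x)=\int_{-\infty}^xb(t,y)\,dy.$$

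**The snapshots agree.** For small $a$, we have $q/2\le p\le2q$ and $\int p_t=1$. Direct substitution gives $\partial_tp-\frac{\sigma^2}2p''+(bp)'=0$. By Lemma 5, the potentials $0$ and $\psi^1$, started from $q_0$, have marginals $q_t$ and $p_t$. These coincide at every snapshot time.

**The class $\{0,\psi^1\}$ is admissible.** The drift is supported in $|x|\le2$, where $p$ is bounded below. The product and quotient rules give
$$|\partial_t^i\partial_x^lb|\le C_{i,l}\,a\,\tau^{\alpha-i-l/2}.\tag{21}$$
Since $\alpha\ge1/2$, this bounds $\psi^1$ and its first two spatial derivatives by $Ca$. For the time derivative, integrate by parts:
$$\psi^1=\frac Vp-\int_{-\infty}^xV\,\partial_y(1/p)\,dy.$$
We have $V=O(a\tau^{\alpha+1/2})$ and $\partial_tV=O(a\tau^{\alpha-1/2})$. On $|x|\le2$, both $1/p$ and $\partial_x(1/p)$ are bounded, with time derivatives $O(1/\tau)$. Hence $|\partial_t\psi^1|\le Ca\tau^{\alpha-1/2}\le Ca$. Assumption 1 follows for small $a$.

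For either potential $\psi$, (21) gives $|(\mathcal L^\psi)^ib|\le C_ia\tau^{\alpha-i}$. Use the polynomial in Lemma 3(b) with $k=\lceil\alpha\rceil$.

- If $h\le\tau$, its remainder is at most $Cah^k\tau^{\alpha-k}\le Cah^\alpha$.
- If $h>\tau$, bounding the expectation and each polynomial term separately gives $Ca\sum_{i<k}h^i\tau^{\alpha-i}\le Cah^\alpha$.

Assumption 2 follows for small $a$.

**The drifts are separated.** Put $u=\partial_xU$. On each free interval $I$,
$$\int_I\int\partial_tu\,\partial_x^2u=-\frac12\int_I\frac d{dt}\int(\partial_xu)^2=0.$$
Consequently
$$\int_I\int(\partial_xV)^2\ge\int_I\int(\partial_tu)^2\ge ca^2\tau^{2\alpha+1}.$$
The last step uses $\int_I(\beta')^2\asymp1/\tau$ and $\int_{-1}^1\sin^2(x/\sqrt\tau)dx\ge1/2$.

For every $\hat b$, the sum of its risks under the two hypotheses is therefore at least
$$\frac12\iint b^2\min(p,q)\ge ca^2\tau^{2\alpha}.$$
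The data have the same law under both hypotheses, which proves (c).

For $R_w$ in the uniform design, take $\tau=1/m$ and use the intervals $I_j$ themselves as the free intervals. Sum the same bounds with weights $w_j$. ∎

## G Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Assumption 1 gives $|G_{k,i}|\le G_0$. The exponential weights bound [18, Theorem 2.2] states that, for every sequence of such vectors and every probability vector $\theta$,
$$\sum_{k=1}^K\langle\theta-\theta_k,G_k\rangle\le\frac{\log M}\eta+\frac{\eta KG_0^2}2=G_0\sqrt{2K\log M}.\tag{22}$$
Let $\theta$ represent the comparator $\psi^\circ$. Conditional on earlier iterations, the $k$th summand has mean $\Gamma(\psi_k;\psi^\circ-\psi_k)$, by (3) with unit weights. Convexity of $R$ and Lemma 2 give
$$\mathbb ER(\bar\psi)\le\frac1K\sum_k\mathbb ER(\psi_k)\le8G_0\sqrt{\frac{2\log M}K}+C\big(R(\psi^\circ)+m^{-2\alpha}\big).$$
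If $\operatorname{conv}\Psi$ is admissible, apply Lemma 2 to that class to allow any comparator in it.

For the implementation, use the continuous Euler scheme $\tilde Y$ with step $h$, and write $c_t$ for its piecewise frozen drift. In Step 4, replace the coefficient $\nabla\psi_k(s,Y_s)$ by $c_s$. The bound $G_0$ is unchanged, and Itô's formula proves (4) with $\tilde Y$ in place of $Y$.

By (8), the gradient of a potential changes by at most $2B\sqrt h$ over time $h$ at a fixed point. Together with the spatial Lipschitz bound, this gives
$$\mathbb E|c_t-\nabla\psi_k(t,\tilde Y_t)|\le C\sqrt{dh}.$$
Grönwall's inequality yields $\mathbb E|\tilde Y^j_{t_{j+1}}-Y^j_{t_{j+1}}|\le C\delta_j\sqrt{dh}$. Thus the score changes by at most $C\sqrt{dh}$. Taking $h=1/(dN)$ preserves the rate and uses at most $dN$ Euler steps per iteration. ∎

*Proof of Corollary 1.* (a) Let $\psi,f$ be two such networks. By induction, $(\mathcal L^\psi)^k\nabla f$ is an average of sums of at most $C_k$ terms. Each term is a weight vector multiplied by derivatives of $\varsigma$, time weights, powers of $\sigma^2$ and inner products of weight vectors. All these factors are bounded independently of $d$, as are the quantities in Assumption 1. By Lemma 3(b), the entire convex class is admissible for every $\alpha$.

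Take an $\epsilon$-net of the neuron parameters, with $\epsilon=1/(dN)$ and $\log M\le Cd\log(dN)$. Rounding every neuron changes the network's gradient by at most $C\epsilon(1+|x|)$. Since $\mathbb E|X_t|^2\le Cd$, the rounded network has risk at most $Cd\epsilon^2$. Apply Theorem 3 with this network as comparator.

(b) The class is admissible with $\alpha=1/2$ and constants depending on $d$. Its gradients are bounded Lipschitz maps on a compact domain of dimension $d+1$. They have a uniform $\epsilon$-net, which can be chosen within the class, with $\log M\le C_d\epsilon^{-(d+1)}$ [19]. View the potentials as periodic functions on $\mathbb R^d$. The algorithm needs positions only modulo the period. Theorem 3 gives
$$\mathbb ER\le C_d\Big(\epsilon^2+\sqrt{\epsilon^{-(d+1)}/N}+m^{-1}\Big).$$
Take $\epsilon=N^{-1/(d+5)}$. ∎

## H Proof of Theorem 4

Condition on earlier iterations, and put $\psi=\psi_k$ and $\phi=\psi^*-\psi$. Let $\Gamma^J$ be the mean of (7) with $f_i$ replaced by $\phi$. Define
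$$\bar\phi_j=\int\phi(t_j,x)\,\rho_{t_j}(dx).$$

On $I_j$, let $X^j$ and $Y^j$ be rollouts of $\psi^*$ and $\psi$. Start them at the same point, drawn from (6), and drive them by the same Brownian motion. Let $\Omega^X$ and $\Omega^Y$ be their growth factors over $I_j$.

Itô's formula for $\Omega_s(\phi(s,Y^j_s)-\bar\phi_{j+1})$ shows that the last term of (7), integrated over $s\in I_j$, has mean
$$\mathbb E\big[\Omega^Y(\phi(t_{j+1},Y^j_{t_{j+1}})-\bar\phi_{j+1})\big]+\bar\phi_{j+1}-\bar\phi_j.$$
By (6) and the Markov property,
$$\mathbb E\big[\Omega^X(\phi(t_{j+1},X^j_{t_{j+1}})-\bar\phi_{j+1})\big]=0.$$
The differences $\bar\phi_{j+1}-\bar\phi_j$ cancel the endpoint terms of (7). Hence $\Gamma^J=\sum_j\Gamma^J_j$, where, with all functions evaluated at time $t_{j+1}$,
$$\Gamma^J_j=\mathbb E\Big[\Omega^X\big(\phi(X^j)-\phi(Y^j)\big)+(\Omega^X-\Omega^Y)\big(\phi(Y^j)-\bar\phi_{j+1}\big)\Big].$$

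Put $\delta=2\alpha/m$, $g_t=\nabla\phi(t,X^j_t)$ and $A_j=\int_{I_j}|g_t|dt\le2B\delta$. By (13) and the assumptions on $J$,
$$|\Omega^X-1|\le C\delta,\qquad|\Omega^X-\Omega^Y|\le C\delta A_j,\qquad|\phi(X^j)-\phi(Y^j)|\le CA_j.$$
Combining these bounds with (14) gives
$$\Gamma^J_j\ge\int_{I_j}\mathbb E[g_t\cdot g_{t_{j+1}}]\,dt-C\delta\,\mathbb EA_j.$$

Since $\alpha\le1$, the polynomial in Assumption 2 is constant. Therefore $|\mathbb E[g_{t_{j+1}}\mid X^j_t]-g_t|\le2H\delta^\alpha$, and
$$\Gamma^J_j\ge\mathbb E\int_{I_j}\big(|g_t|^2-C\delta^\alpha|g_t|\big)dt\ge\frac12\,\mathbb E\int_{I_j}|g_t|^2dt-C\delta^{2\alpha}\delta_j.$$

The measure (6) dominates $e^{-2B}$ times the law of $X_t$. Summing over $j$ yields
$$\Gamma^J\ge\tfrac12e^{-2B}R(\psi_k)-Cm^{-2\alpha}.$$
The entries of (7) are bounded by the stated $G_0$. Taking expectations in (22) and using convexity of $R$ completes the proof. ∎
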